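\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bks}{\beta_{\mathrm{KS}}}
\DeclareMathOperator{\Cov}{Cov}

\title{No Synergy in Ferromagnets:\\ Information Is Subadditive on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Ising model on a tree, the information that a set of spins carries
about another spin is at most the sum of what its members carry separately.
Evans, Kenyon, Peres and Schulman proved this in 2000. They asked whether it
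holds on other graphs, and whether positive association implies it. We show
that it holds for every zero-field Ising ferromagnet, with no loss in the
constant, and that under positive association alone it can fail by an
exponential factor. We then use the inequality to locate the reconstruction
threshold on graphs with cycles. On every Cayley graph of a nonelementary
hyperbolic group and every regular tiling of the hyperbolic plane, the free
Gibbs state is extremal for $\beta<\bks$ and is not extremal for
$\beta>\bks$, where $\bks$ is the point at which the two-point function
stops being square summable. This point lies strictly above the uniqueness
threshold. As a consequence, each of the four phases in Lyons's
classification occupies an interval of temperatures on every regular
hyperbolic tiling.
\end{abstract}

\section{Introduction}\label{sec:intro}

Several observations can reveal more together than the sum of what they
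reveal separately. Each of two independent fair signs is independent of
their product, and the two together determine it. For this reason, small
pair correlations do not in general imply that a large set of variables says
little about a given one. In spin systems the pair correlations are usually
well understood, while reconstruction and the extremality of Gibbs states
depend on large sets. When do pairs control sets, and which thresholds can
then be read from the two-point function?

We study these questions for the Ising ferromagnet. Given a finite graph
$G=(V,E)$, couplings $J_{uv}\ge0$ and a field $h\in\R^V$, its law is
\begin{equation}\label{eq:ising}
 \mu^h(\sigma)\ \propto\ \exp\Bigl(\sum_{uv\in E}J_{uv}\sigma_u\sigma_v
 +\sum_{v\in V}h_v\sigma_v\Bigr),\qquad \sigma\in\{\pm1\}^V .
\end{equation}
When $G$ is a tree and $h=0$, this is the binary broadcast process.
\citet{ekps} showed that in this case
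\begin{equation}\label{eq:ekps}
 I(\sigma_v;\sigma_W)\ \le\ \sum_{w\in W}I(\sigma_v;\sigma_w)
\end{equation}
for every vertex $v$ and every set $W$ of vertices, where $I$ is the mutual
information. Among their closing problems they asked whether
\eqref{eq:ekps} holds on other graphs, and whether it follows from a general
assumption such as positive association.

On the $b$-ary tree with edge correlation $\theta$, inequality
\eqref{eq:ekps} shows that distant spins carry vanishing information about
the root when $b\theta^2<1$. This matches the Kesten--Stigum bound, which
gives reconstruction when $b\theta^2>1$. On an arbitrary infinite graph with
all couplings equal to $\beta$, the corresponding point is
\begin{equation}\label{eq:bks}
 \bks=\sup\Bigl\{\beta:\ \sum_{x\in V}\phi_\beta(o,x)^2<\infty\Bigr\},
\end{equation}
where $o$ is a fixed vertex and $\phi_\beta$ is the two-point function of
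the free Gibbs state. The classical proofs that $\bks$ is the threshold on a
tree use the conditional independence of its branches, which cycles destroy.

We start instead from an idea that \citet{wen} use to count the rounds of
parallel samplers on broadcast trees. They reveal spins one at a time and
observe that the revealed values, whatever they are, can only weaken the
dependence within the next pair. The chain rule then bounds the information
in a set by a sum over pairs. We carry this argument to all graphs and
remove its loss in the constant. The paper makes three contributions.
\begin{itemize}
\item \emph{Subadditivity on every graph.} Inequality \eqref{eq:ekps} holds
for every zero-field ferromagnet. More strongly, no field and no
conditioning can increase the mutual information of two spins
(Theorem~\ref{thm:sub}). Positive association does not imply
\eqref{eq:ekps}, even up to a constant (Proposition~\ref{prop:assoc}).
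\item \emph{The reconstruction threshold beyond trees.} On every graph the
free state is extremal for $\beta<\bks$ (Corollary~\ref{cor:below}). On
Cayley graphs of nonelementary hyperbolic groups and on regular hyperbolic
tilings, it is not extremal for $\beta>\bks$ (Theorem~\ref{thm:above}).
\item \emph{The phase diagram.} On the same graphs $\bks$ is strictly larger
than the uniqueness threshold $\beta_c$ (Theorem~\ref{thm:gap}). On every
regular hyperbolic tiling, all four ranges in Table~\ref{tab:phases} have
positive length (Corollary~\ref{cor:phases}).
\end{itemize}
We do not decide whether the free state is extremal at $\bks$ itself.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
range & Gibbs states & free state\\
\midrule
$\beta\le\beta_c$ & one & extremal\\
$\beta_c<\beta<\bks$ & several & extremal\\
$\bks<\beta<\beta_*$ & several & not extremal, different from $\frac12(\mu^+_\beta+\mu^-_\beta)$\\
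$\beta\ge\beta_*$ & several & equal to $\frac12(\mu^+_\beta+\mu^-_\beta)$\\
\bottomrule
\end{tabular}
\caption{Phases on a regular hyperbolic tiling. Here $\mu^\pm_\beta$ are the
plus and minus states, and $\beta_*$ is dual to the critical point of the
dual tiling. The first and last rows follow from earlier work. The two
middle rows and the inequalities $\beta_c<\bks<\beta_*$ are proved here.}
\label{tab:phases}
\end{table}

Section~\ref{sec:model} introduces the models and the known results that we
use. Section~\ref{sec:sub} answers the two questions of \citet{ekps}.
Section~\ref{sec:rec} turns to reconstruction, and
Section~\ref{sec:conclusion} lists what remains open. The appendices contain
the full proofs.

\subsection{Related Work}\label{sec:related}

Three lines of work are relevant: information bounds for spin systems,
correlation inequalities with external fields, and Gibbs states on
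nonamenable graphs.

\citet{ekps} obtain \eqref{eq:ekps} on trees by comparison with a tree whose
paths from the root are disjoint. \citet[Appendix~B]{wen} use the chain rule
to prove the tree bound
$I(\sigma_v;\sigma_W)\le\sum_w\theta^{2d(v,w)}$, which is weaker than
\eqref{eq:ekps} by a factor of up to two. Their control of a conditioned
pair comes from writing its correlation as a product along a path.
\citet{abbe19} take up the question of \citet{ekps} for synchronization
models, in which independent vertex labels are observed through edge
channels, and prove subadditivity of the $\chi^2$ information on
series-parallel graphs. \citet{abbe20} and \citet{pw} bound the information
in such models by percolation probabilities. Our inequality concerns the
Ising measure and Shannon information, as in the original question.

\citet{dss} prove that the covariance of two spins in a ferromagnet is
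largest at zero field. This theorem is the deep input to
Theorem~\ref{thm:sub}, where it replaces the product along a path. It has
been used to bound covariance and influence matrices in the study of Glauber
dynamics \citep{bd,pei}, and a uniform spectral gap in turn implies decay of
point-to-set correlations \citep{bkmp}. That route starts from a bound on a
norm of the whole correlation matrix. It does not give \eqref{eq:ekps},
which holds at every temperature.

On trees, reconstruction for $b\theta^2>1$ goes back to \citet{ks}. The
converse is due to \citet{brz} and \citet{ioffe}, and \citet{ekps} and
\citet{pp} treat general trees. On regular trees the same threshold decides
whether the free state is a factor of i.i.d.\ variables \citep{openai}.
\citet{lyons} describes the four phases of Table~\ref{tab:phases} for
general nonamenable graphs. A range above $\beta_c$ in which the free state
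differs from $\frac12(\mu^+_\beta+\mu^-_\beta)$ was found by \citet{nw} on
products of a tree of large degree with a lattice, by \citet{wu96,wu00} on
certain planar hyperbolic graphs, and by \citet{schonmann} on highly
nonamenable graphs. \citet{hjl} develop planar duality in this setting.
These results do not separate the second phase from the third. We know of no
earlier determination of the extremality threshold on a hyperbolic tiling.

Theorem~\ref{thm:gap} is an Ising counterpart of the theorem of
\citet{hutch19} that the connectivity matrix of Bernoulli percolation on a
nonamenable hyperbolic graph stays bounded on $\ell^2$ beyond the critical
point. Our geometric estimates, Lemmas~\ref{lem:sphere}
and~\ref{lem:detour}, adapt arguments of \citet{gouezel} for Green functions
of random walks. Lemma~\ref{lem:power} is a form of the steepness estimate
of \citet{gp}.

\section{Ferromagnets and Hyperbolic Lattices}\label{sec:model}

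Here we collect the definitions and the published results on which the
proofs rest. Section~\ref{sec:notation} concerns finite graphs,
Section~\ref{sec:free} infinite graphs, and Section~\ref{sec:hyp} the class
of graphs on which we determine the threshold.

\subsection{Notation and Preliminaries}\label{sec:notation}

Logarithms are natural. We write $I^h$ and $\Cov^h$ for information and
covariance under \eqref{eq:ising}, and omit $h$ when it is zero. The
two-point function $\phi(x,y)=\E[\sigma_x\sigma_y]$ always refers to zero
field, and $\phi_\Lambda$ is the two-point function of the subgraph induced
by $\Lambda\subseteq V$. Two fair signs with correlation $r\in[0,1]$ have
mutual information
\[
 \psi(r)=\tfrac{1+r}2\log(1+r)+\tfrac{1-r}2\log(1-r).
\]
The function $\psi$ is increasing and satisfies $r^2/2\le\psi(r)\le r^2$. In
particular $I(\sigma_x;\sigma_y)=\psi(\phi(x,y))$.

We use four correlation inequalities for finite ferromagnets.
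\begin{enumerate}[label=(C\arabic*)]
\item (Griffiths and FKG; see \citealp{fv}.) The function $\phi$ is
nonnegative and nondecreasing in each coupling, and
$\phi(x,z)\ge\phi(x,y)\phi(y,z)$. Also $\Cov^h(\sigma_x,\sigma_y)\ge0$ for
every $h$.
\item \citep{dss}. For every $h\in\R^V$, with arbitrary signs,
$\Cov^h(\sigma_x,\sigma_y)\le\phi(x,y)$.
\item \citep{lebowitz}.
$\partial\phi(x,y)/\partial J_{uv}\le\phi(x,u)\phi(v,y)+\phi(x,v)\phi(u,y)$.
\item \citep{simon,lieb}. Let $V=V_1\cup V_2$ and $A=V_1\cap V_2$, with no
edge between $V_1\setminus A$ and $V_2\setminus A$. For $x\in V_1$ and
$y\in V_2$,
\[
 \phi(x,y)\le\sum_{z\in A}\phi_{V_1}(x,z)\,\phi(z,y).
\]
\end{enumerate}

\subsection{The Free State}\label{sec:free}

Let $G$ be infinite, connected and locally finite, with all couplings equal
to $\beta>0$, and put $\theta=\tanh\beta$. Let $d$ be the graph distance and
$|x|=d(o,x)$. The sphere and the ball of radius $n$ around $o$ are $S_n$ and
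$B_n$.

The \emph{free state} $\mu_\beta$ is the limit of the zero-field measures on
finite sets $\Lambda\uparrow V$. It is a Gibbs state and is invariant under
automorphisms. By (C1), its two-point function is
$\phi_\beta=\sup_\Lambda\phi_{\Lambda,\beta}$. Hence $\phi_\beta$ is
nondecreasing and left-continuous in $\beta$, and
$\phi_\beta(x,y)\ge\theta^{d(x,y)}$. We drop the index $\beta$ when it is
fixed.

A Gibbs state is extremal exactly when its tail $\sigma$-field is trivial,
that is, when nothing about any finite set of spins can be reconstructed
from arbitrarily distant ones. Let $m(\beta)$ be the mean of $\sigma_o$ in
the plus state $\mu^+_\beta$, and let $\beta_c=\inf\{\beta:m(\beta)>0\}$. On
a transitive graph $\beta_c>0$, and the Gibbs state is unique exactly when
$m(\beta)=0$. We use two theorems about $\beta_c$.
\begin{enumerate}[label=(T\arabic*)]
\item \citep{abf,dct}. On a transitive graph,
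$\sum_x\phi_\beta(o,x)<\infty$ for $\beta<\beta_c$.
\item \citep{hutch23}. On a nonamenable unimodular transitive graph,
$m(\beta_c)=0$.
\end{enumerate}

\subsection{Hyperbolic Lattices}\label{sec:hyp}

\begin{definition}[Hyperbolic lattice]
A connected, locally finite graph is a \emph{hyperbolic lattice} if a
nonelementary word-hyperbolic group $\Gamma$ acts on it by automorphisms,
transitively on the vertices and with finite vertex stabilizers.
\end{definition}

The class contains the Cayley graph of any nonelementary hyperbolic group
for any finite generating set, and in particular the regular trees of degree
at least three. It also contains the graph of every regular tiling of the
hyperbolic plane by $p$-gons with $q$ around each vertex, $1/p+1/q<1/2$.
Hyperbolic lattices are nonamenable and unimodular, and their balls grow
exponentially.

\section{The Information in a Set of Spins}\label{sec:sub}

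The two questions of \citet{ekps} have opposite answers.
Section~\ref{sec:yes} extends their inequality to all ferromagnets, and
Section~\ref{sec:no} shows that it does not extend to positively associated
variables.

\subsection{Subadditivity on Every Graph}\label{sec:yes}

\begin{theorem}[Subadditivity]\label{thm:sub}
Consider an Ising ferromagnet on any finite graph, and let $h\in\R^V$.
\begin{enumerate}[label=(\roman*)]
\item For distinct vertices $u,w$, every $A\subseteq V\setminus\{u,w\}$ and
every $\xi\in\{\pm1\}^A$,
\[
 I^h(\sigma_u;\sigma_w\mid\sigma_A=\xi)\ \le\ I(\sigma_u;\sigma_w).
\]
\item For all disjoint $U,W\subseteq V$,
\[
 I^h(\sigma_U;\sigma_W)\ \le\ \sum_{u\in U}\sum_{w\in W}I(\sigma_u;\sigma_w).
\]
\end{enumerate}
The right-hand sides are evaluated at zero field.
\end{theorem}

The case $h=0$, $U=\{v\}$ of (ii) is \eqref{eq:ekps}, which is trivial when
$v\in W$. For finite $U$ and $W$ the inequality passes to the free state of
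an infinite graph.

Part (ii) follows from (i) by the chain rule, as in \citet{wen}. For (i),
summing out all other spins leaves a two-spin Ising model with an effective
coupling $K$ and two effective fields. The fields at $u$ and $w$ do not
affect $K$, so we may choose them to cancel the effective fields. The
covariance of the pair is then $\tanh K$, and (C2) shows that $K$ is largest
at zero field. It remains to show that among two-spin models with a given
coupling, the one without fields has the most information. This step takes
the place of the $\chi^2$ bound of \citet{wen} and gives the exact constant
(Appendix~\ref{app:sub}).

\subsection{Positive Association Does Not Suffice}\label{sec:no}

\begin{proposition}[Associated variables]\label{prop:assoc}
For every $n\ge2$ there are signs $X,Y_1,\dots,Y_n$ whose joint law is
strictly positive, is invariant under a global flip and satisfies the FKG
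lattice condition, and for which
\[
 I(X;Y_1,\dots,Y_n)\ \ge\ \frac{2^{n-4}}{n}\sum_{j=1}^nI(X;Y_j)\ >\ 0 .
\]
\end{proposition}

The lattice condition implies positive association. In the example, all
signs are forced to agree on a rare event and are independent otherwise. A
single $Y_j$ says nothing about whether this event occurred, but all of them
together detect it.

\section{Reconstruction beyond Trees}\label{sec:rec}

We now apply Theorem~\ref{thm:sub} to the free state.
Section~\ref{sec:below} proves extremality below $\bks$,
Section~\ref{sec:above} gives the converse on hyperbolic lattices, and
Section~\ref{sec:phases} compares $\bks$ with the other thresholds.

\subsection{Below the Threshold}\label{sec:below}

\begin{corollary}[Extremality below the threshold]\label{cor:below}
On every infinite, connected, locally finite graph, the free state is
extremal whenever $\sum_x\phi_\beta(o,x)^2<\infty$. In particular, it is
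extremal for $\beta<\bks$.
\end{corollary}

No symmetry or bound on the degrees is needed. By Theorem~\ref{thm:sub}, the
spins outside a ball carry at most a tail of this convergent series in
information about $\sigma_o$, and the same argument applies to any finite
set of spins (Appendix~\ref{app:sub}).

\subsection{Above the Threshold}\label{sec:above}

\begin{theorem}[Reconstruction above the threshold]\label{thm:above}
On every hyperbolic lattice, the free state is not extremal for
$\beta>\bks$.
\end{theorem}

The Kesten--Stigum criterion, in the form \eqref{eq:bks}, is therefore exact
on these graphs. It follows in particular that the values of $\beta$ at
which the free state is extremal form an interval.

The proof assumes extremality at some $\beta'$ and derives square
summability at every $\beta<\beta'$. First, an extremal state has no
nontrivial linear statistic in its tail field. This forces the sums
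$\sum_{x\in S_n}\phi_{\beta'}(o,x)^2$ to be bounded. Second, bounded sums
imply that little correlation passes around a ball centered on a geodesic.
The two-point function is then almost submultiplicative along geodesics, and
it decays faster than every power of the distance. Third,
$\phi_\beta\le\phi_{\beta'}^{1+\eta}$ for some $\eta>0$, and the extra power
makes the sums over spheres summable in $n$. The details are in
Appendix~\ref{app:above}.

\subsection{The Four Phases}\label{sec:phases}

\begin{theorem}[Extremality without uniqueness]\label{thm:gap}
On every hyperbolic lattice, $\beta_c<\bks<\infty$.
\end{theorem}

At $\beta_c$ the sums of the first powers of $\phi$ over spheres are
bounded. Together with the decay just described, this makes the kernel in
(C4), for one large ball, a strict contraction on $\ell^2(V)$. The kernel
depends on finitely many couplings, so it remains a contraction slightly
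above $\beta_c$ (Appendix~\ref{app:phases}).

\begin{corollary}[Regular hyperbolic tilings]\label{cor:phases}
Let $G$ be a regular tiling of the hyperbolic plane with dual tiling
$G^\dagger$, and define $\beta_*$ by
$\sinh(2\beta_*)\sinh(2\beta_c(G^\dagger))=1$. Then
$0<\beta_c<\bks<\beta_*<\infty$, and the phases are those of
Table~\ref{tab:phases}.
\end{corollary}

A regular tree has the first three of these phases and the square lattice
has the first and the last. A regular hyperbolic tiling has all four, with
no assumption that its degree or its faces are large.

\section{Conclusion}\label{sec:conclusion}

In an Ising ferromagnet, pairs control sets. Conditioning never raises the
information between two spins above its zero-field value, so the inequality
of \citet{ekps} holds on every graph. Positive association alone gives no
such control. Square summability of the two-point function implies that the
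free state is extremal, and on hyperbolic lattices this criterion locates
the reconstruction threshold, strictly above the uniqueness threshold.

Two questions remain. On regular trees the free state is extremal at $\bks$
\citep{brz}, whereas on other hyperbolic lattices our argument shows only
that the sums of $\phi^2$ over spheres are bounded there. We also do not
know whether Theorem~\ref{thm:above} holds on every Cayley graph.

\appendix

\section{Subadditivity}\label{app:sub}

We prove Theorem~\ref{thm:sub}, Proposition~\ref{prop:assoc} and
Corollary~\ref{cor:below}. Every strictly positive law $P$ on $\{\pm1\}^2$
can be written uniquely as $P(s,t)\propto\exp(Kst+as+a't)$. We call
\[
 K=\frac14\sum_{s,t}st\log P(s,t)
\]
its \emph{effective coupling}. It has the same sign as the covariance.

\begin{lemma}[Fields weaken the coupling]\label{lem:coupling}
For every $h\in\R^V$ and $u\ne w$, the effective coupling $K$ of
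$(\sigma_u,\sigma_w)$ under $\mu^h$ satisfies $0\le\tanh K\le\phi(u,w)$.
\end{lemma}

\begin{proof}
Write the law of the pair as above. Let $h'$ be obtained from $h$ by
subtracting $a$ at $u$ and $a'$ at $w$. Under $\mu^{h'}$ the pair has law
proportional to $e^{Kst}$, so $\Cov^{h'}(\sigma_u,\sigma_w)=\tanh K$. Apply
(C1) and (C2) with the field $h'$.
\end{proof}

The next lemma is an elementary property of $2\times2$ tables with a given
odds ratio; compare \citet{hs}.

\begin{lemma}[Information at a given coupling]\label{lem:table}
A strictly positive law on $\{\pm1\}^2$ with effective coupling $K\ge0$ has
mutual information at most $\psi(\tanh K)$.
\end{lemma}

\begin{proof}
Let $p,q$ be the marginals and $c_1\ge0$ the covariance. For $0\le c\le c_1$
put
\[
 P_c(s,t)=p(s)q(t)+\tfrac14\,c\,st .
\]
These laws interpolate linearly between $p\otimes q$ and the given law. They
are strictly positive and have marginals $p,q$. Let $I(c)$ be the mutual
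information and $k(c)$ the effective coupling of $P_c$. Then $I(0)=k(0)=0$
and $k(c_1)=K$, and differentiation gives
\[
 I'(c)=k(c),\qquad k'(c)=\frac1{16}\sum_{s,t}\frac1{P_c(s,t)} .
\]
Put $y=\sqrt{P_c(1,1)P_c(-1,-1)}$ and $z=\sqrt{P_c(1,-1)P_c(-1,1)}$, so that
$y/z=e^{2k(c)}$. The inequality of arithmetic and geometric means gives
\[
 \sum_{s,t}\frac1{P_c(s,t)}
 =\Bigl(\sum_{s,t}P_c(s,t)\Bigr)\Bigl(\sum_{s,t}\frac1{P_c(s,t)}\Bigr)
 \ge(2y+2z)\Bigl(\frac2y+\frac2z\Bigr)=16\cosh^2k(c).
\]
Hence $k'\ge\cosh^2k$, and
\[
 I(c_1)=\int_0^{c_1}k(c)\,dc\le\int_0^K\frac{k\,dk}{\cosh^2k}
 =K\tanh K-\log\cosh K=\psi(\tanh K).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Given $\sigma_A=\xi$, the other spins form a ferromagnet on $V\setminus A$
with a finite field. Lemmas~\ref{lem:coupling} and~\ref{lem:table}, followed
by (C1), give
\[
 I^h(\sigma_u;\sigma_w\mid\sigma_A=\xi)
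 \le\psi\bigl(\phi_{V\setminus A}(u,w)\bigr)\le\psi\bigl(\phi(u,w)\bigr)
 =I(\sigma_u;\sigma_w).
\]
This is (i). For (ii), list $U$ as $u_1,u_2,\dots$ and $W$ as
$w_1,w_2,\dots$. The chain rule in both arguments gives
\[
 I^h(\sigma_U;\sigma_W)=\sum_{i,j}I^h\bigl(\sigma_{u_i};\sigma_{w_j}\bigm|
 \sigma_{u_1},\dots,\sigma_{u_{i-1}},\sigma_{w_1},\dots,\sigma_{w_{j-1}}\bigr).
\]
Each term is an average of quantities bounded in (i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:assoc}]
Put $\lambda=2^{1-n}$. With probability $\lambda$ let all $n+1$ signs equal
one fair sign, and otherwise let them be independent and fair. The law $P$
is constant except at the two constant configurations, where it is larger.
Neither of two incomparable configurations $\xi,\xi'$ is constant, so
$P(\xi\wedge\xi')P(\xi\vee\xi')\ge P(\xi)P(\xi')$. For comparable
configurations this is an equality. Thus the lattice condition holds.

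We have $\E[XY_j]=\lambda$, so $0<\sum_jI(X;Y_j)\le n\lambda^2$. The event
$Y_1=\dots=Y_n$ has probability $\lambda(2-\lambda)\ge\lambda$, and on it
$|\E[X\mid Y]|=1/(2-\lambda)\ge1/2$. Therefore
$I(X;Y)=\E\,\psi(|\E[X\mid Y]|)\ge\lambda/8$. The ratio is at least
$1/(8n\lambda)=2^{n-4}/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:below}]
By (C1), $\phi(u,x)\le\theta^{-|u|}\phi(o,x)$, so $\sum_x\phi(u,x)^2<\infty$
for every $u$. Let $U\subseteq B_n$. Apply Theorem~\ref{thm:sub}(ii) to a
finite $W\subseteq V\setminus B_n$, pass to the free state, and take the
supremum over $W$. This gives
\[
 I(\sigma_U;\sigma_{V\setminus B_n})\le\sum_{u\in U}\sum_{x\notin B_n}\phi(u,x)^2,
\]
which tends to zero as $n\to\infty$. Every tail event is therefore
independent of $\sigma_U$ for every finite $U$, and hence independent of
itself.
\end{proof}

\section{Reconstruction above the Threshold}\label{app:above}

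Throughout this appendix $G$ is a hyperbolic lattice.
Appendix~\ref{app:tools} recalls the geometry.
Appendices~\ref{app:sphere}, \ref{app:decay} and~\ref{app:assembly} carry
out the three steps of the proof of Theorem~\ref{thm:above}. For
$p\in\{1,2\}$ put
\[
 a^{(p)}_n=\sum_{x\in S_n}\phi(o,x)^p,\qquad
 M(n)=\sup_{d(x,y)\ge n}\phi(x,y),\qquad
 Q_n(x,y)=\phi(x,y)\,\mathbf 1\{d(x,y)=n\}.
\]
Constants may depend on $G$ and $\beta$ unless stated otherwise.

\subsection{Tools}\label{app:tools}

Let $(x|y)_w=\frac12[d(w,x)+d(w,y)-d(x,y)]$ and $(x|y)=(x|y)_o$. The graph
is quasi-isometric to $\Gamma$, so there is $\delta>0$ such that
\begin{equation}\label{eq:hyp}
 (x|z)\ge\min\{(x|y),(y|z)\}-\delta\qquad\text{for all }x,y,z\in V.
\end{equation}
We use the following standard facts \citep{gh,bs}.
\begin{enumerate}[label=(H\arabic*)]
\item The distance from $w$ to any geodesic between $x$ and $y$ is at most
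$(x|y)_w$ plus a constant.
\item There are $\eps>0$ and a metric $\rho$ on $V$ with
$\frac14e^{-\eps(x|y)}\le\rho(x,y)\le e^{-\eps(x|y)}$ for $x\ne y$. This is
Frink's chain construction, which applies when $e^{\eps\delta}\le2$.
\item The group $\Gamma$ contains three loxodromic elements whose six fixed
points on the boundary are distinct.
\end{enumerate}

A kernel $Q:V\times V\to\R$ is \emph{invariant} if
$Q(\gamma x,\gamma y)=Q(x,y)$ for all $\gamma\in\Gamma$. We write $\|Q\|$
for its operator norm on $\ell^2(V)$. An invariant kernel that is
nonnegative or has finite range satisfies the mass transport identity
\begin{equation}\label{eq:mtp}
 \sum_xQ(o,x)=\sum_xQ(x,o).
\end{equation}
Indeed, the left side is $|\Gamma_o|^{-1}\sum_\gamma Q(o,\gamma o)$, where
$\Gamma_o$ is the stabilizer of $o$, and we may replace $\gamma$ by
$\gamma^{-1}$.

Hyperbolic groups have the rapid decay property \citep{harpe,jolissaint}:
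there are $C,\kappa$ such that convolution by a function $f$ supported on
the ball of radius $n$ has norm at most $C(1+n)^\kappa\|f\|_2$ on
$\ell^2(\Gamma)$. Lift functions from $V$ to $\Gamma$ along
$\gamma\mapsto\gamma o$. Then $Q_n$ acts as convolution by
$f(\gamma)=Q_n(o,\gamma o)/|\Gamma_o|$, which is supported on a ball of
radius $O(1+n)$. Hence
\begin{equation}\label{eq:rd}
 \|Q_n\|\le C(1+n)^\kappa\bigl(a^{(2)}_n\bigr)^{1/2}.
\end{equation}

\subsection{Sums over Spheres}\label{app:sphere}

The first lemma is analogous to the classical fact that the singular part of
a stationary sequence is determined by its remote past.

\begin{lemma}[Linear statistics]\label{lem:linear}
If $\mu_\beta$ is extremal, then $M(n)\to0$ and
$a_n^{(2)}\le C(1+n)^{2\kappa}$.
\end{lemma}

\begin{proof}
We have $M(n+1)\le\E\,|\E[\sigma_o\mid\sigma_{V\setminus B_n}]|$, which
tends to zero by backward martingale convergence. For the second claim, fix
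$n$ and put $Q=Q_n$. By \eqref{eq:rd} it suffices to show that
$a_n^{(2)}\le\|Q\|$.

For an invariant kernel $A$ of finite range, put
$Y_A(v)=\sum_xA(v,x)\sigma_x$. The law of $Y_A(v)$ does not depend on $v$.
Equip these kernels with the positive semidefinite form
$\langle A,A'\rangle=\E[Y_A(o)Y_{A'}(o)]$. Since
$Y_{QA}(o)=\sum_vQ(o,v)Y_A(v)$, the map $A\mapsto QA$ has norm at most
$L=\sum_vQ(o,v)$ for this form. It is symmetric, because \eqref{eq:mtp} and
the symmetry of $Q$ give
\[
 \sum_vQ(o,v)\,\E[Y_A(v)Y_{A'}(o)]=\sum_vQ(o,v)\,\E[Y_A(o)Y_{A'}(v)].
\]
The spectral theorem, applied to this map and the identity kernel, gives a
probability measure $\nu$ on $[-L,L]$ with
\[
 \E\bigl[Y_{f(Q)}(o)\,Y_{g(Q)}(o)\bigr]=\int fg\,d\nu
\]
for all real polynomials $f,g$. In particular
$\int t\,\nu(dt)=\E[Y_Q(o)\sigma_o]=a_n^{(2)}$.

Note that $\|Q\|\le L$. Choose polynomials $f_j$ that converge uniformly on
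$[-L,L]$ to $f(t)=(t-\|Q\|)_+$. Then $Y_{f_j(Q)}(o)$ converges in $L^2$ to a
variable $Y$ with $\E Y=0$ and $\E Y^2=\int f^2d\nu$. For every vertex $x$,
the coefficient of $\sigma_x$ satisfies
\[
 |f_j(Q)(o,x)|\le\|f_j(Q)\|\le\sup_{|t|\le\|Q\|}|f_j(t)|\longrightarrow0 .
\]
Deleting the terms indexed by a fixed ball therefore does not change the
limit. So $Y=\E[Y\mid\sigma_{V\setminus B_r}]$ for every $r$, and
extremality gives $Y=0$. Thus $\nu$ has no mass above $\|Q\|$, and its mean
$a_n^{(2)}$ is at most $\|Q\|$.
\end{proof}

\begin{lemma}[Subexponential sums are bounded]\label{lem:sphere}
For every $\beta_0>0$ there is $C_0$, depending only on $G$ and $\beta_0$,
with the following property. If $\beta\ge\beta_0$, $p\in\{1,2\}$ and
$\limsup_nn^{-1}\log a_n^{(p)}\le0$, then $a_n^{(p)}\le C_0$ for all $n$.
\end{lemma}

\begin{proof}
Let $g_1,g_2,g_3$ be the $N$th powers of the elements in (H3). Since their
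fixed points are distinct, there is $D$ independent of $N$ with
$(g_io|g_jo)\le D$ and $(g_i^{-1}o|g_j^{-1}o)\le D$ for $i\ne j$. Fix $N$ so
that $|g_io|>4D+6\delta$ for all $i$, and put $r=\max_i|g_io|$. For each
vertex $x$ fix $\gamma_x\in\Gamma$ with $\gamma_xo=x$.

Let $x\in S_k$ and $y\in S_l$, and put $u=\gamma_x^{-1}o$, so that $|u|=k$.
By \eqref{eq:hyp}, at most one $i$ has $(u|g_io)>D+\delta$, and at most one
has $(y|g_i^{-1}o)>D+\delta$. Let $g$ be one of the $g_i$ with neither
property. Then
\[
 |gy|\ge|go|+l-2(D+\delta),\qquad (go|gy)\ge|go|-D-\delta>D+2\delta .
\]
Since $(u|go)\le D+\delta$, inequality \eqref{eq:hyp} forces
$(u|gy)\le D+2\delta$. The vertex $z=\gamma_xgy$ has
$|z|=d(u,gy)=k+|gy|-2(u|gy)$, and therefore
\[
 k+l\le|z|\le k+l+r .
\]
Applying (C1) along $o,x,\gamma_xgo,z$ gives
$\phi(o,z)\ge(\tanh\beta_0)^r\phi(o,x)\phi(o,y)$.

For fixed $k,l$, each $z$ arises from a bounded number of pairs $(x,y)$.
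Indeed, $(o|z)_x\le r/2$, so by (H1) the vertex $x$ is within a bounded
distance of the $k$th vertex of a fixed geodesic from $o$ to $z$, and
$x,g,z$ determine $y$. Consequently
\[
 a_k^{(p)}a_l^{(p)}\le C'\max_{0\le i\le r}a^{(p)}_{k+l+i},
\]
where $C'\ge1$ depends only on $G$ and $\beta_0$. Suppose that
$a_k^{(p)}\ge2C'$ for some $k\ge1$. Starting from $l_0=0$, we then find
$l_{j+1}\in[l_j+k,l_j+k+r]$ with $a^{(p)}_{l_j}\ge2^j$ for all $j$. This
contradicts the hypothesis, so we may take $C_0=2C'$.
\end{proof}

\subsection{Decay of the Two-Point Function}\label{app:decay}

Let $\phi^R$ be the two-point function of the free state after all edges
that meet $B_R$ have been deleted. By (C1), $\phi^R\le\phi$.

\begin{lemma}[Going around a ball]\label{lem:detour}
Suppose that $\sup_na_n^{(2)}<\infty$. For every $T>0$ there is $C_T$ such
that $\phi^R(x,y)\le C_Te^{-TR}$ for all integers $R\ge0$ and all $x\ne y$
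with $(x|y)=0$.
\end{lemma}

\begin{proof}
Fix an integer $N$ with $\eps(N-1)/2\ge T$. Put $\ell=1/(12(N+1))$ and
$\omega(v)=e^{-\eps(|v|-1)}$. Below, $C_N$ denotes constants that do not
depend on $R,x,y$. By enlarging $C_T$, we may assume that $R$ is so large
that $\omega\le\ell$ outside $B_R$. We may also assume $x,y\notin B_R$,
since otherwise $\phi^R(x,y)=0$.

\emph{Separating sets.} Let $F(v)=\rho(x,v)$, with $\rho$ as in (H2). Then
$F(x)=0$ and $F(y)\ge1/4=3(N+1)\ell$. Adjacent vertices $v,v'$ have
$(v|v')\ge|v|-1$, so $|F(v)-F(v')|\le\omega(v)$. For $1\le i\le N$ choose
$t_i$ uniformly in $[3i\ell,(3i+1)\ell]$, independently, and put
\[
 A_i=\{v\notin B_R:\ t_i\le F(v)\le t_i+\omega(v)\},\qquad
 A_0=\{x\},\qquad A_{N+1}=\{y\}.
\]
For $1\le i\le N$ we have $\Pr(v\in A_i)\le\omega(v)/\ell$, and $F$ takes
values in $[3i\ell,(3i+2)\ell]$ on $A_i$. For $0\le i\le N$, any $u\in A_i$
and $v\in A_{i+1}$ thus have $\rho(u,v)\ge\ell$, and hence
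\begin{equation}\label{eq:apart}
 (u|v)\le D_N:=\eps^{-1}\log(1/\ell).
\end{equation}
For $i<N$, a path from $A_i$ to $y$ that avoids $B_R$ meets $A_{i+1}$ at its
first vertex with $F\ge t_{i+1}$. Apply (C4) to $A_1,\dots,A_N$ in turn in
finite volume, bound every factor by $\phi$, and pass to the limit. With
$u_0=x$ and $u_{N+1}=y$ we obtain
\begin{equation}\label{eq:hs}
 \phi^R(x,y)\le\sum_{u_1\in A_1,\dots,u_N\in A_N}\ \prod_{i=0}^N\phi(u_i,u_{i+1})
 \le\prod_{i=0}^NZ_i^{1/2},
\end{equation}
where $Z_i=\sum_{u\in A_i,\,v\in A_{i+1}}\phi(u,v)^2$. The last step is
submultiplicativity of the Hilbert--Schmidt norm.

\emph{Inner factors.} Let $1\le i\le N-1$. For $u,v\notin B_R$ we have
$|u|+|v|\ge R+d(u,v)/2$. The independence of $t_i$ and $t_{i+1}$, together
with \eqref{eq:apart}, gives
\[
 \E Z_i\le C_Ne^{-\eps R}\sum_{u,v}\mathbf 1\{(u|v)_o\le D_N\}\,
 e^{-\eps d(u,v)/2}\phi(u,v)^2 .
\]
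By \eqref{eq:mtp} we may exchange the roles of $o$ and $u$. The double sum
then equals
\[
 \sum_ve^{-\eps|v|/2}\phi(o,v)^2\,\#\{w:(o|v)_w\le D_N\}.
\]
By (H1) the cardinality is at most $C_N(|v|+1)$. The sum is finite because
$a_n^{(2)}$ is bounded. Hence $\E Z_i\le C_Ne^{-\eps R}$.

\emph{Outer factors.} A vertex $v\in S_j$ with $(x|v)\le D_N$ has
$|x|+j-2D_N\le d(x,v)\le|x|+j$. Such vertices lie on at most $2D_N+1$
spheres around $x$, so
\[
 \E Z_0\le C_N\sum_{j\ge0}e^{-\eps j}(2D_N+1)\sup_na_n^{(2)} .
\]
This bound does not depend on $R,x,y$, and it holds for $\E Z_N$ as well.

By Markov's inequality and a union bound, some choice of $t_1,\dots,t_N$ has
$Z_i\le(N+2)\E Z_i$ for all $0\le i\le N$. For this choice \eqref{eq:hs}
gives $\phi^R(x,y)\le C_Ne^{-\eps(N-1)R/2}$.
\end{proof}

\begin{lemma}[Rate of decay]\label{lem:decay}
If $\sup_na_n^{(2)}<\infty$ and $M(n)\to0$, then $M(n)\le Ce^{-c\sqrt n}$
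for some $c,C>0$.
\end{lemma}

\begin{proof}
Let $n\ge1$ and $d(x,y)\ge2n$. By transitivity we may assume that $o$ lies
on a geodesic from $x$ to $y$ with $|x|,|y|\ge n$. Then $(x|y)=0$. Let
$R\ge0$ be an integer. In finite volume, raise the couplings of the edges
that meet $B_R$ from $0$ to $\beta$, and bound the derivative by (C3) and
(C1). In the limit,
\[
 \phi(x,y)\le\phi^R(x,y)+\beta\sum_{(u,v)}\phi(x,u)\phi(v,y),
\]
where the sum runs over both orientations of these edges. For
$u\in B_{R+1}$, (C1) gives
$\phi(x,u)\le\theta^{-R-1}\phi(x,o)\le\theta^{-R-1}M(n)$, and the same holds
for $y$. The number of edges is at most exponential in $R+1$. By
Lemma~\ref{lem:detour} there is therefore $C_1>0$ such that, for all $T$ and
$R$,
\[
 M(2n)\le C_Te^{-TR}+e^{C_1(R+1)}M(n)^2 .
\]
Take $T=7C_1$ and $R=\lfloor\log(1/M(n))/(4C_1)\rfloor$. This gives
$M(2n)\le CM(n)^{7/4}$. Since $M(n)\to0$, there is $n_0$ with $M(n_0)<1$ and
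$M(2n)\le M(n)^{3/2}$ for all $n\ge n_0$. Thus
$M(2^jn_0)\le M(n_0)^{(3/2)^j}$. The claim follows because $M$ is
nonincreasing and $3/2>\sqrt2$.
\end{proof}

\subsection{Assembly}\label{app:assembly}

\begin{lemma}[Lowering $\beta$]\label{lem:power}
For $0<\beta<\beta'$ there is $\eta>0$ such that
$\phi_\beta(x,y)\le\phi_{\beta'}(x,y)^{1+\eta}$ for all $x,y$.
\end{lemma}

\begin{proof}
It suffices to treat a finite connected graph, with $\eta$ independent of
the graph. Let $P_b$ be the random-cluster measure that gives a set $\zeta$
of open edges weight $(e^{2b}-1)^{|\zeta|}2^{k(\zeta)}$, where $k(\zeta)$
counts the components. This measure satisfies the FKG inequality, and
$\phi_b(x,y)=P_b(x\leftrightarrow y)$ \citep{grimmett}. Let $H(\zeta)$ be
the least number of closed edges on a path from $x$ to $y$. The function
$|\zeta|+H$ is increasing, and $H=0$ on $\{x\leftrightarrow y\}$. The FKG
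inequality therefore gives
\begin{equation}\label{eq:steep}
 \frac{d}{db}\log\phi_b(x,y)
 =\frac{2e^{2b}}{e^{2b}-1}\Bigl(\E_b\bigl[\,|\zeta|\bigm|x\leftrightarrow y\bigr]-\E_b|\zeta|\Bigr)
 \ge2\,\E_bH .
\end{equation}

Put $\bar\beta=(\beta+\beta')/2$ and $\tau=\tanh(\beta'-\bar\beta)$, and let
$b\in[\beta,\bar\beta]$. Replace each edge by two parallel edges with
couplings $b$ and $\beta'-b$. The resulting spin model is the model at
$\beta'$. In its random-cluster measure, the first copies have law $P_b$
when conditioned on the decreasing event that all second copies are closed.
Their unconditional law thus dominates $P_b$. Given all other edges, a
second copy is open with probability at least $\tanh(\beta'-b)\ge\tau$.
Given the first copies, opening $H$ suitable second copies connects $x$ to
$y$. Since $\tau^H$ is increasing, Jensen's inequality gives
\[
 \phi_{\beta'}(x,y)\ge\E_b\tau^H\ge\tau^{\E_bH}.
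\]
Hence $\E_bH\ge\log(1/\phi_{\beta'}(x,y))/\log(1/\tau)$. Integrate
\eqref{eq:steep} over $[\beta,\bar\beta]$ and use
$\phi_{\bar\beta}\le\phi_{\beta'}$. This proves the claim with
$\eta=(\beta'-\beta)/\log(1/\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
Suppose that $\mu_{\beta'}$ is extremal, and evaluate $a_n^{(2)}$ and $M(n)$
at $\beta'$. By Lemmas~\ref{lem:linear} and~\ref{lem:sphere}, $a_n^{(2)}$ is
bounded and $M(n)\to0$. By Lemma~\ref{lem:decay}, $M(n)\le Ce^{-c\sqrt n}$.
For $0<\beta<\beta'$, Lemma~\ref{lem:power} now gives
\[
 \sum_x\phi_\beta(o,x)^2\le\sum_{n\ge0}M(n)^{2\eta}a_n^{(2)}<\infty .
\]
Hence $\beta'\le\bks$.
\end{proof}

\section{The Four Phases}\label{app:phases}

It remains to prove Theorem~\ref{thm:gap} and Corollary~\ref{cor:phases}. We
keep the notation of Appendix~\ref{app:above}.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Balls grow exponentially and $\phi_\beta(o,x)\ge\theta^{|x|}$, so
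$\bks<\infty$. By (T1), $\beta_c\le\bks$, and in particular $\beta_c$ is
finite.

\emph{A contraction at $\beta_c$.} By (T1) and Lemma~\ref{lem:sphere},
$a_n^{(1)}\le C_0$ for all $n$ and all $\beta\in[\beta_c/2,\beta_c)$. By
left-continuity this bound holds at $\beta_c$, and so does
$a_n^{(2)}\le C_0M(n)$. By (T2) the Gibbs state at $\beta_c$ is unique,
hence extremal, so $M(n)\to0$ by Lemma~\ref{lem:linear}.
Lemma~\ref{lem:decay} and \eqref{eq:rd} then show that $\|Q_n\|\to0$ at
$\beta_c$. Fix $n\ge1$ with $\|Q_n\|\le1/2$ there.

\emph{Moving past $\beta_c$.} Let $B_n(x)$ be the ball of radius $n$ around
$x$, and put
\[
 L_\beta(x,z)=\phi_{B_n(x),\beta}(x,z)\,\mathbf 1\{d(x,z)=n\}.
\]
At $\beta_c$ we have $0\le L_{\beta_c}\le Q_n$ entrywise, so
$\|L_{\beta_c}\|\le1/2$. By invariance, the entries of $L_\beta$ are given
by finitely many continuous functions of $\beta$. Each row and each column
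has at most $|S_n|$ nonzero entries. Hence $\|L_\beta\|$ is continuous, and
$\|L_\beta\|\le3/4$ for some $\beta>\beta_c$.

For finite $\Lambda\subseteq V$, let $\Phi_\Lambda$ be the matrix
$\phi_{\Lambda,\beta}$, extended by zero to $V\times V$. If $x,y\in\Lambda$
and $d(x,y)>n$, apply (C4) in $\Lambda$ with $V_1=\Lambda\cap B_n(x)$ and
$V_2=\Lambda\setminus B_{n-1}(x)$. Together with (C1), this gives for all
$x,y$
\[
 0\le\Phi_\Lambda(x,y)\le\mathbf 1\{d(x,y)\le n\}+(L_\beta\Phi_\Lambda)(x,y).
\]
Thus $\|\Phi_\Lambda\|\le|B_n|+\frac34\|\Phi_\Lambda\|$. The norm is finite,
so $\|\Phi_\Lambda\|\le4|B_n|$. Letting $\Lambda\uparrow V$ gives
$\sum_x\phi_\beta(o,x)^2\le16|B_n|^2$, and hence $\bks\ge\beta>\beta_c$.
\end{proof}

For the corollary, let $P^{\mathrm f}$ and $P^{\mathrm w}$ be the free and
wired random-cluster measures with cluster weight $2$ on a regular
hyperbolic tiling. Define $\beta^\dagger$ by
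$\sinh(2\beta)\sinh(2\beta^\dagger)=1$. We use the following facts, for
which see \citet{hjl}.
\begin{enumerate}[label=(R\arabic*)]
\item Both measures are ergodic, and $P^{\mathrm w}$ dominates
$P^{\mathrm f}$. They coincide if $P^{\mathrm w}$ has no infinite cluster.
\item Giving the clusters of $P^{\mathrm f}$ independent fair signs yields
$\mu_\beta$. Doing so for the finite clusters of $P^{\mathrm w}$, and giving
all infinite clusters the sign $\pm$, yields $\mu^\pm_\beta$.
\item Planar duality exchanges the free and wired measures on $G$ at $\beta$
with the wired and free measures on $G^\dagger$ at $\beta^\dagger$. Almost
surely, a configuration has exactly one infinite cluster if and only if its
dual has none.
\end{enumerate}

\begin{proof}[Proof of Corollary~\ref{cor:phases}]
The dual tiling is also a hyperbolic lattice, so $0<\beta_*<\infty$. We
first check that, for $\beta>\beta_c$,
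\begin{equation}\label{eq:mixture}
 \mu_\beta=\tfrac12(\mu^+_\beta+\mu^-_\beta)
 \quad\Longleftrightarrow\quad\beta\ge\beta_* .
\end{equation}
By (R2) and (T2), the condition $\beta\ge\beta_*$ says that the wired
measure on $G^\dagger$ at $\beta^\dagger$ has no infinite cluster. If it
holds, (R1) and (R3) show that $P^{\mathrm f}=P^{\mathrm w}$ on $G$, with
exactly one infinite cluster. Then (R2) gives the left side of
\eqref{eq:mixture}.

Conversely, assume the left side. Let $\mathcal E$ be the increasing event
that $x$ and $y$ are connected or both lie in infinite clusters. Then
\[
 P^{\mathrm f}(x\leftrightarrow y)=\phi_\beta(x,y)
 =P^{\mathrm w}(\mathcal E)\ge P^{\mathrm f}(\mathcal E)
\]
for all $x,y$, so $P^{\mathrm f}$ has at most one infinite cluster. It has
one, by ergodicity and because (C1) gives
$\phi_\beta(x,y)\ge m(\beta)^2>0$ for all $x,y$. By (R3) the dual has none,
and \eqref{eq:mixture} follows.

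For $\beta\in[\beta_c,\bks)$, Lemma~\ref{lem:sphere} gives
$a_n^{(2)}\le C_0$, with $C_0$ independent of $\beta$ and $n$. By
left-continuity the bound holds at $\bks$. Spheres have unbounded size, so
$\inf_x\phi_{\bks}(o,x)=0$. On the other hand, $m(\bks)>0$ by
Theorem~\ref{thm:gap}. The left side of \eqref{eq:mixture} therefore fails
at $\bks$, and so $\bks<\beta_*$. The rows of Table~\ref{tab:phases} now
follow from (T2), Corollary~\ref{cor:below}, Theorem~\ref{thm:above}
and~\eqref{eq:mixture}.
\end{proof}

\end{document}
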